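# Sharp curvature bounds for the smoothing of equilibrium constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smoothing methods for mathematical programs with equilibrium constraints replace the solution map of a variational inequality by a smooth map. We determine how small the second derivatives of this map can be when its uniform error is at most $\varepsilon$. We consider strongly monotone variational inequalities with smooth data and a Slater point, whose parameters include additive perturbations of the operator and of the constraints. Near a boundary solution with zero multipliers, exactly three cases occur. Under linear independence, the hyperbolic smoothing of Facchinei, Jiang and Qi attains the optimal order $\varepsilon^{-1}$. If only the constant rank condition holds, it has order $\varepsilon^{-2}$, while the best order attainable by smoothing each complementarity condition separately with a monotone function is $\varepsilon^{-1}\log(1/\varepsilon)$. If the constant rank condition fails, every approximation has order at least $\varepsilon^{-3}$, and the hyperbolic smoothing is optimal again. This last conclusion holds, whatever the multipliers, near every parameter at which the solution map is not locally Lipschitz.

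**Key words.** equilibrium constraints – smoothing functions – lower bounds – constant rank condition – exponential penalty

## 1. Introduction

In a mathematical program with equilibrium constraints (MPEC), an objective $f(x,y)$ is minimized while $y$ is required to solve a variational inequality depending on $x$, see [10]. If the variational inequality is strongly monotone, it has a unique solution $y(x)$, which is in general not differentiable.

Facchinei, Jiang and Qi [6] write the lower level through its KKT conditions. Using the smoothing function of [9], they replace the complementarity between each slack $z_i$ and its multiplier $\lambda_i$ by the hyperbola $z_i\lambda_i=\mu^2$. They prove convergence as $\mu\to0$ under the linear independence constraint qualification (LICQ), their Assumption A5. They also observe that other smoothings are possible, and discuss whether the subproblems become harder as $\mu$ decreases. The quality of the limit points and the speed of convergence were studied further in [3,7,14].

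We ask how much of the deterioration of the subproblems a better smoothing could avoid. We measure it by the *curvature* of the smoothed solution map, that is, the Lipschitz constant of its Jacobian. This quantity governs the reduced Hessians of the subproblems, however their equations are written.

In this paper we find the order of the least curvature compatible with a uniform error $\varepsilon$. We assume smooth data, strong monotonicity and Slater's condition, and we let $x$ include additive perturbations of the operator and of the constraints. Near a boundary solution with zero multipliers, the answer for every such problem is decided by LICQ and by the constant rank constraint qualification (CRCQ):

| Condition at the solution | Best approximation of any kind | Best monotone smoothing functions | Hyperbola of [6] |
|---|---|---|---|
| LICQ | $\varepsilon^{-1}$ | $\varepsilon^{-1}$ | $\varepsilon^{-1}$ |
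| CRCQ, but not LICQ | $\varepsilon^{-1}$ | $\varepsilon^{-1}\log(1/\varepsilon)$ | $\varepsilon^{-2}$ |
| CRCQ fails | $\varepsilon^{-3}$ | $\varepsilon^{-3}$ | $\varepsilon^{-3}$ |

Thus the order attained by the method of [6] cannot be improved in the first and last rows. In the middle row, which contains affine constraints with dependent active gradients, an exponential curve gains almost a factor $\varepsilon^{-1}$. The remaining logarithm cannot be removed, even if every constraint has its own smoothing function, tailored to the data and to $\varepsilon$.

The trade-off between error and curvature is classical for convex functions [1,11], and is known exactly for sublinear functions and convex cones [16]. The work closest to ours is that of Pfrommer et al. [12] on the logarithmic barrier for the quadratic programs of model predictive control. In our notation, they obtain an error $O(\mu)$, a bounded Jacobian, and a bound on the second derivative which varies with the parameter between the orders $\mu^{-1}$ and $\mu^{-2}$. They compare this with the lower bound of order $\varepsilon^{-1}$ for a function with a kink, and conclude that the barrier is optimal when the error is measured along a suitable direction. Our middle row shows that this optimality does not extend to the uniform error.

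It is also known that the solution map is Lipschitz under CRCQ [10,13] and Hölder with exponent $1/2$ under Slater's condition [18], and that it need not be Lipschitz [15]. To our knowledge, the logarithmic lower bound, the cubic lower bound at every non-Lipschitz point, and the resulting classification are new.

Section 2 contains the assumptions and definitions. In Section 3 we prove the upper bounds. Section 4 gives lower bounds for arbitrary approximations, and Section 5 gives lower bounds for smoothing functions. The classification and some examples are in Section 6, and Section 7 contains final remarks.

## 2. Problem formulation and preliminaries

We consider the problem

$$
\min\ f(x,y)\quad\text{s.t.}\quad x\in X,\quad y\in C(x),\quad (v-y)^TF(x,y)\ge0\ \text{ for all }v\in C(x),
\tag{1}
$$

where $f$ is continuously differentiable, $F:\mathbb R^{n+m}\to\mathbb R^m$, $g:\mathbb R^{n+m}\to\mathbb R^l$ and $C(x)=\{y:g(x,y)\ge0\}$. The following assumptions are in force throughout.

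**B1** $F$ is of class $C^2$, $g$ is of class $C^3$, and every $g_i(x,\cdot)$ is concave.

**B2** There is an $\alpha>0$ such that $d^T\nabla_yF(x,y)d\ge\alpha\|d\|^2$ for all $x,y,d$.

**B3** $X$ is compact and convex, with nonempty interior.

**B4** For each $x\in X$ there is a $\hat y$ with $g(x,\hat y)>0$.

Slater's condition B4 takes the place of the stronger Assumption A5 of [6]. For each $x\in X$ the lower level has a unique solution $y(x)$. It is characterized by

$$
F(x,y)-\sum_{i=1}^l\lambda_i\nabla_yg_i(x,y)=0,\qquad g(x,y)=z,
\tag{2}
$$

together with $\min(z,\lambda)=0$. Let $I(x)$ be the set of constraints active at $y(x)$. By concavity, $d=\hat y-y(x)$ satisfies

$$
\nabla_yg_i(x,y(x))^Td>0,\qquad i\in I(x).
\tag{3}
$$

We say that LICQ holds at $x$ if the gradients in (3) are linearly independent. We say that CRCQ [8] holds at $x$ if, for every $J\subseteq I(x)$, the family $\{\nabla_yg_i\}_{i\in J}$ has constant rank in a neighborhood of $(x,y(x))$. LICQ implies CRCQ.

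For a map $G:X\to\mathbb R^m$ we set

$$
\operatorname{err}(G)=\sup_{x\in X}\|G(x)-y(x)\|.
$$

We denote by $\operatorname{curv}(G)$ the Lipschitz constant of the Jacobian $G'$ on $X$, with the value $+\infty$ if $G$ is not continuously differentiable. For a unit vector $u$ and $x\pm hu\in X$ we have

$$
\|G(x+hu)-2G(x)+G(x-hu)\|\le\operatorname{curv}(G)\,h^2.
\tag{4}
$$

With $t_+=\max(t,0)$, complementarity can be written as $z_i=(z_i-\lambda_i)_+$. Smoothing methods replace the plus function in this equation.

**Definition 1.** A map $G$ is a *separable approximation* if there are continuous nondecreasing functions $P_1,\dots,P_l:\mathbb R\to\mathbb R$ with the following property. For each $x\in X$, the system formed by (2) and

$$
z_i=P_i(z_i-\lambda_i),\qquad i=1,\dots,l,
\tag{5}
$$

has a solution, and all its solutions satisfy $y=G(x)$.

The functions of Chen and Mangasarian [4] lead to equations of the form (5). We shall use two particular choices, both of the form $\lambda_i=\psi(z_i)$ with a parameter $\mu>0$.

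- The *hyperbolic smoothing* of [6] has $\psi(z)=\mu^2/z$ for $z>0$, that is, $P_i(t)=\frac12\big(t+\sqrt{t^2+4\mu^2}\big)$. We denote its solution map by $y_\mu$.
- The *exponential smoothing* has $\psi(z)=\exp(-z/\mu)$, so that $P_i$ is the inverse of $z\mapsto z-\psi(z)$. It corresponds to the classical exponential penalty, see [5]. We denote its solution map by $\tilde y_\mu$.

Let $L_{\rm any}(\varepsilon)$ be the infimum of $\operatorname{curv}(G)$ over all maps with $\operatorname{err}(G)\le\varepsilon$. Define $L_{\rm sep}(\varepsilon)$ and $L_{\rm hyp}(\varepsilon)$ by restricting this infimum to separable approximations and to the maps $y_\mu$, respectively. Then

$$
L_{\rm any}(\varepsilon)\le L_{\rm sep}(\varepsilon)\le L_{\rm hyp}(\varepsilon).
$$

None of these quantities increases when $X$ is made smaller.

The lower bounds need a sufficiently rich parametrization.

**Definition 2.** The problem is *canonically perturbed* if $x=(\xi,q,b)$, with $q\in\mathbb R^m$ and $b\in\mathbb R^l$, and

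$$
F(x,y)=F^0(\xi,y)-q,\qquad g(x,y)=g^0(\xi,y)-b.
$$

A parameter $\bar x$ is *totally degenerate* if $I(\bar x)\neq\emptyset$ and $F(\bar x,y(\bar x))=0$.

The variable $\xi$ may be absent. In a canonically perturbed problem, every boundary point $y$ of $C(x)$ becomes a totally degenerate solution for $q=F^0(\xi,y)$.

The letters $K$ and $c$ denote positive constants which may change from line to line. These constants, and those implied by $O(\cdot)$ and $\Theta(\cdot)$, may depend on the problem and on the reference point. They never depend on $\mu$, $\varepsilon$, $G$ or the functions $P_i$.

## 3. Upper bounds for two smoothings

The results of this section do not require canonical perturbations. At a solution of either smoothed system, let

$$
H=\partial_yF-\sum_i\lambda_i\nabla^2_{yy}g_i,\qquad A=\partial_yg,\qquad D=\operatorname{diag}(-\psi'(z_i)).
$$

Then $d^THd\ge\alpha\|d\|^2$ for all $d$, and the diagonal entries $D_i$ are positive.

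**Lemma 1.** *Each of the two smoothed systems has a unique solution, which is of class $C^2$ in $(x,\mu)$. These solutions, and the exact KKT triples, are bounded uniformly for $x\in X$ and $0<\mu\le1$. If $x\to x^0$ in $X$ and $\mu\to0$, then $y_\mu(x)$ and $\tilde y_\mu(x)$ tend to $y(x^0)$.*

*Proof.* Eliminating $z$ and $\lambda$ leaves the equation $F(x,y)+\nabla B(y)=0$. Here $B$ is the closed proper convex function $-\mu^2\sum_i\log g_i(x,\cdot)$ or $\mu\sum_i\exp(-g_i(x,\cdot)/\mu)$. The operator $F(x,\cdot)+\partial B$ is maximal monotone and strongly monotone, so it has exactly one zero. Its Jacobian $H+A^TDA$ is nonsingular, and the implicit function theorem gives the smoothness.

By compactness, the Slater points can be taken from a finite set, with $g_i(x,\hat y)\ge\sigma>0$. Concavity gives $\sigma\le z_i+\nabla_yg_i(x,y)^T(\hat y-y)$. For any solution of (2) with $\lambda\ge0$, we multiply by $\lambda_i$, sum, and use B2 to get

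$$
\alpha\|y-\hat y\|^2+\sigma\sum_i\lambda_i\le\|F(x,\hat y)\|\,\|y-\hat y\|+\lambda^Tz.
$$

In all three cases $\lambda^Tz\le l$, and boundedness follows.

For the exponential smoothing, $z_i=-\mu\log\lambda_i\ge-K\mu$ and $z_i\lambda_i=O(\mu)$. Hence, for both smoothings, every limit point satisfies the KKT conditions at $x^0$. $\square$

All the derivatives that we need solve linear systems of the form

$$
Hv+A^TD(Av+s)=r.
\tag{6}
$$

**Lemma 2.** *For either smoothing, all $x\in X$ and all sufficiently small $\mu$, the solution of (6) satisfies:*

*(a) $\|v\|+\|D^{1/2}(Av+s)\|\le K(\|r\|+\|D^{1/2}s\|)$;*

*(b) $\|v\|\le K(\|r\|+\|s\|)$, if CRCQ holds on $X$;*

*(c) $\|D(Av+s)\|\le K(\|r\|+\|s\|)$, if LICQ holds on $X$.*

*Proof.* Put $w=D^{1/2}(Av+s)$. Multiplying (6) by $v^T$ gives
$$\alpha\|v\|^2+\|w\|^2\le\|r\|\|v\|+\|w\|\|D^{1/2}s\|,$$
which proves (a).

By compactness, it suffices to prove (b) and (c) for $x$ near a given $x^0$ and for small $\mu$. By Lemma 1, the slacks with $i\notin I(x^0)$ are then bounded away from zero, so the corresponding $D_i$ are bounded. We absorb these rows into $H$ and $r$, and may assume that $A$ contains only the rows in $I(x^0)$.

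Let $v_0$ minimize $\|D^{1/2}(Av+s)\|$ over the row space of $A$. By [2], the solution of a weighted least squares problem of full column rank is a convex combination of the solutions of its nonsingular square subsystems. Applied in the row space, this shows that $v_0$ is a convex combination of the vectors $-A_J^+s_J$. Here $J$ ranges over the maximal independent sets of rows, and $A_J^+$ is the pseudoinverse.

By CRCQ these sets are also independent at $(x^0,y(x^0))$. The matrices $A_J^+$ are therefore bounded near that point, and $\|v_0\|\le K\|s\|$. Since $A^TD(Av_0+s)=0$, we have

$$
(H+A^TDA)(v-v_0)=r-Hv_0,
$$

and (b) follows. Under LICQ, (c) follows from (b) and $A^TD(Av+s)=r-Hv$. $\square$

We now differentiate the smoothed system along a unit direction in $x$, denoting derivatives by dots. We have $\dot z=A\dot y+s^1$ and $\dot\lambda=-D\dot z$. Hence $\dot y$ solves (6) with data $r^1=O(1)$ and $s^1=O(1)$. Moreover, $s^1=0$ if $g$ does not depend on $x$.

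Put $k_i=-\psi''(z_i)/\psi'(z_i)$ and $N=1+\|\dot y\|$. A second differentiation gives $\ddot\lambda_i=-D_i(\ddot z_i-k_i\dot z_i^2)$. Hence $\ddot y$ solves (6) with data

$$
r=O(N^2+N\|\dot\lambda\|),\qquad s_i=O(N^2)-k_i\dot z_i^2.
\tag{7}
$$

Since $X$ is convex, a bound on $\ddot y$ for all points and directions bounds the curvature.

**Theorem 1.** *For all sufficiently small $\mu$ the following hold.*

*(a) $\operatorname{err}(y_\mu)\le\mu\sqrt{l/\alpha}$, $\|y_\mu'\|\le K\mu^{-1}$ and $\operatorname{curv}(y_\mu)\le K\mu^{-3}$.*

*(b) If CRCQ holds on $X$, then $\|y'_\mu\|\le K$ and $\operatorname{curv}(y_\mu)\le K\mu^{-2}$.*

*(c) If LICQ holds on $X$, or if $g$ does not depend on $x$, then $\operatorname{curv}(y_\mu)\le K\mu^{-1}$.*

*Proof.* The error bound is the usual duality gap estimate. Since $y_\mu\in C(x)$, strong monotonicity and concavity give

$$
\alpha\|y_\mu-y(x)\|^2\le F(x,y_\mu)^T(y_\mu-y(x))\le\sum_i\lambda_i\big(z_i-g_i(x,y(x))\big)\le l\mu^2.
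$$

For the hyperbola,
$$D_i^{1/2}=\lambda_i/\mu\le K/\mu,\qquad k_i=2/z_i,\qquad D_i^{1/2}k_i=2D_i/\mu.$$
Let $E=N+\|D^{1/2}\dot z\|$. By Lemma 2(a), $E\le K/\mu$ in general, and $E\le K$ if $s^1=0$. Since $\|\dot\lambda\|\le KE/\mu$, the data (7) satisfy $\|r\|+\|D^{1/2}s\|\le KE^2/\mu$. Thus $\|\ddot y\|\le KE^2/\mu$. This proves (a) and the second case of (c).

Under CRCQ, Lemma 2(b) shows that $\dot y$ and $\dot z$ are bounded. Both $D_i$ and $k_i$ are $O(\mu^{-2})$, and hence so are the data (7). Another application of Lemma 2(b) proves (b).

Under LICQ, $\dot\lambda$ is also bounded, by Lemma 2(c). Therefore

$$
\frac{|\dot z_i|}{z_i}=\frac{|\dot\lambda_i|}{\lambda_i}\le\frac K{\max(z_i,\lambda_i)}\le\frac K\mu .
$$

The data (7) are then $O(\mu^{-1})$, and Lemma 2(b) completes the proof. $\square$

The known continuity properties of the solution map follow at once.

**Corollary 1.** *We have $\|y(x)-y(x')\|\le K\|x-x'\|^{1/2}$ on $X$. If CRCQ holds on $X$, then $y(\cdot)$ is Lipschitz. Whenever $y(\cdot)$ is Lipschitz, $L_{\rm any}(\varepsilon)=O(\varepsilon^{-1})$.*

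*Proof.* By Theorem 1(a), $\|y(x)-y(x')\|\le K\mu+K\|x-x'\|/\mu$. For nearby points take $\mu=\|x-x'\|^{1/2}$, and for the others use boundedness. The second assertion follows from Theorem 1(b) by letting $\mu\to0$. For the third, compose $y(\cdot)$ with the projection onto $X$ and convolve with a mollifier of radius $c\varepsilon$. $\square$

**Theorem 2.** *If CRCQ holds on $X$, then for all sufficiently small $\mu$*

$$
\operatorname{err}(\tilde y_\mu)\le K\mu\log(1/\mu),\qquad\operatorname{curv}(\tilde y_\mu)\le K\mu^{-1}.
$$

*In particular, $L_{\rm sep}(\varepsilon)=O(\varepsilon^{-1}\log(1/\varepsilon))$.*

*Proof.* Now $D_i=\lambda_i/\mu\le K/\mu$ and $k_i=1/\mu$. By Lemma 2(b), $\dot y$ and $\dot z$ are bounded. The data (7) are therefore $O(\mu^{-1})$, and so is $\ddot y$.

To bound the error, fix $x$ and differentiate with respect to $\mu$. The vector $v=\partial_\mu\tilde y_\mu(x)$ solves (6) with $r=0$ and $s_i=\log\lambda_i$.

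If $\lambda_i\ge\mu$, then $|s_i|\le K\log(1/\mu)$. If $\lambda_i<\mu$, then $D_i|s_i|\le\log(1/\mu)$, because $t|\log t|$ is increasing near zero. We move the terms of the second kind into $r$. Lemma 2(b) then gives $\|v\|\le K\log(1/\mu)$.

Integrating from $0$ to $\mu$ and using Lemma 1, we obtain the error bound. For the last assertion take $\mu=c\varepsilon/\log(1/\varepsilon)$. $\square$

## 4. Lower bounds for arbitrary approximations

In this section and the next, the problem is canonically perturbed, $\bar x=(\bar\xi,\bar q,\bar b)$ is an interior point of $X$, and $\varepsilon$ is sufficiently small. We write $\bar y=y(\bar x)$ and $a_i=\nabla_yg_i(\bar x,\bar y)$. By (3), $a_i\ne0$ for $i\in I(\bar x)$.

We begin with the standard bound at a kink; compare [12, Lemma 3.10].

**Proposition 1.** *If $\bar x$ is totally degenerate, then $L_{\rm any}(\varepsilon)\ge c\,\varepsilon^{-1}$.*

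*Proof.* Fix $i\in I(\bar x)$, decrease the other components of $\bar b$ slightly, and let $b_i=\bar b_i+t$. For $t\le0$ the solution is $\bar y$. For $t>0$, feasibility and concavity give $a_i^T(y-\bar y)\ge t$. If $\operatorname{err}(G)\le\varepsilon$, then (4) yields
$$h\le\|a_i\|\big(4\varepsilon+\operatorname{curv}(G)h^2\big).$$
Take $h=8\|a_i\|\varepsilon$. $\square$

The next result does not assume degeneracy. We call a set $J\subseteq I(\bar x)$ *critical* if it has the following two properties:

- it contains the support of some multiplier $\bar\lambda$ at $\bar x$;
- the gradients $\nabla_yg_i^0$, $i\in J$, are dependent at $(\bar\xi,\bar y)$, but independent at points arbitrarily close to it.

**Theorem 3.** *If there is no critical set, then $y(\cdot)$ is Lipschitz near $\bar x$. If there is a critical set, then $y(\cdot)$ is not Hölder with any exponent greater than $1/2$ in any neighborhood of $\bar x$, and*

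$$
L_{\rm any}(\varepsilon),\ L_{\rm sep}(\varepsilon),\ L_{\rm hyp}(\varepsilon)=\Theta(\varepsilon^{-3}).
$$

*Proof.* For the first assertion we adapt the selection argument of [13]. Consider the sets $J\subseteq I(\bar x)$ which contain the support of a multiplier at $\bar x$ and for which the $a_i$, $i\in J$, are independent. For each of them that multiplier is unique. The implicit function theorem, applied to (2) with $z_J=0$ and $\lambda_i=0$ for $i\notin J$, defines a $C^1$ map $y^J$ near $\bar x$.

Let $x^k\to\bar x$. By Carathéodory's theorem, there is a multiplier at $x^k$ whose support has independent gradients. Along a subsequence the support is a fixed set $J$, and the multipliers converge. Since $J$ is not critical, it is one of the sets above, and $y(x^k)=y^J(x^k)$ eventually along the subsequence. Thus, near $\bar x$, the map $y(\cdot)$ is a continuous selection of finitely many $C^1$ maps. Such a selection is locally Lipschitz [17].

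Now let $J$ be critical, with multiplier $\bar\lambda$, and let $U$ be any closed ball around $\bar x$ in the interior of $X$. For a point $(\xi',y')$, let $A=\partial_yg^0_J(\xi',y')$. Given $\rho>0$, put $\lambda'_i=\bar\lambda_i+\rho$ for $i\in J$, and define $x'=(\xi',q',b')$ by

$$
q'=F^0(\xi',y')-A^T\lambda',\qquad b'_J=g^0_J(\xi',y'),\qquad b'_i=\bar b_i-\rho\quad(i\notin J).
$$

Fix first a small $\rho$ and then a small ball $V$ around $(\bar\xi,\bar y)$. For all $(\xi',y')\in V$ we then have $x'\in U$ and $g_i(x',y')\ge\rho/2$ for $i\notin J$. In particular, $y(x')=y'$.

The continuous function $\min_{\|\gamma\|=1}\|A^T\gamma\|$ vanishes at the center of $V$ and is positive somewhere in $V$. It therefore takes every sufficiently small value $\theta>0$. Choose $(\xi',y')\in V$ at which it equals $\theta$, and a minimizing $\gamma$. Extend $\gamma$ by zeros and set

$$
u=(0,0,\gamma),\qquad t=\kappa^2\theta^2,\qquad x''=x'+tu,\qquad\Delta=\|y(x'')-y'\|,
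$$

where $\kappa\in(0,1]$ will be fixed below.

By Corollary 1, $\Delta\le K\kappa\theta$. For small $\theta$, the constraints outside $J$ thus remain inactive at $x''$. Let $\lambda''\in\mathbb R^J$ be a multiplier there. It is bounded by Lemma 1, so subtracting the two equations (2) gives $A^T(\lambda''-\lambda')=O(\Delta)$. Hence

$$
\|\lambda''-\lambda'\|\le K\Delta/\theta\le K\kappa .
$$

For small $\kappa$ this forces $\lambda''>0$, so all the constraints in $J$ are active at $x''$. Consequently

$$
t=\gamma^T\big(g_J^0(\xi',y(x''))-g^0_J(\xi',y')\big)\le\theta\Delta+K\Delta^2\le2\theta\Delta,
$$

where the last inequality again holds for small $\kappa$. We fix such a $\kappa$, independently of $\theta$, and obtain

$$
\Delta\ge\tfrac12\kappa^2\theta=\tfrac12\kappa\sqrt t.
\tag{8}
$$

This proves the assertion on the Hölder exponent.

Let $G$ be continuously differentiable with $\operatorname{err}(G)\le\varepsilon$. Take $\theta=8\varepsilon/\kappa^2$, so that $t=64\varepsilon^2/\kappa^2$. By (8), $\|G(x'')-G(x')\|\ge2\varepsilon$. Hence $\|G'(x)u\|\ge2\varepsilon/t$ at some point $x$ of the segment $[x',x'']$. For a fixed $M>0$ and small $\varepsilon$, Taylor's formula and Corollary 1 give

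$$
2M\varepsilon-\tfrac12\operatorname{curv}(G)M^2t^2\le\|G(x+Mtu)-G(x)\|\le\big(K\sqrt M+2\big)\varepsilon,
$$

with $K$ independent of $M$. Choose $M$ so that $K\sqrt M+2\le M$. Then
$$\operatorname{curv}(G)\ge\frac{2\varepsilon}{Mt^2}=c\,\varepsilon^{-3}.$$
The matching upper bound for $L_{\rm hyp}$ is Theorem 1(a). $\square$

## 5. Lower bounds for smoothing functions

When the active gradients are dependent, a small change of $b$ transfers the multiplier from one constraint to another. This produces a kink in $y(\cdot)$, whatever the size of the multiplier. To round the kink, the slacks must vary as the multipliers vary at that size. Near a totally degenerate parameter this must happen at about $\log(1/\varepsilon)$ different scales, while the total variation of the slacks is only $O(\varepsilon)$. The following proof makes this precise.

**Theorem 4.** *If $\bar x$ is totally degenerate and LICQ fails at $\bar x$, then*

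$$
L_{\rm sep}(\varepsilon)\ge c\,\varepsilon^{-1}\log(1/\varepsilon),\qquad L_{\rm hyp}(\varepsilon)\ge c\,\varepsilon^{-2}.
$$

*Proof.* If there is a critical set, Theorem 3 gives stronger bounds. Otherwise, after shrinking $X$, we may assume that $y(\cdot)$ is Lipschitz on $X$.

We fix $\xi=\bar\xi$ and omit it. After translations, $\bar y=0$, $F^0(0)=0$ and $g^0(0)=0$. Then $\bar q=0$ and $\bar b\le0$.

Let $J\subseteq I(\bar x)$ be a minimal set with dependent gradients. Up to a factor, there is a unique relation $\sum_{i\in J}\gamma_ia_i=0$, and all its coefficients are nonzero. By (3) both signs occur, so we may assume $\gamma_1=1$ and $\gamma_2<0$.

Choose $b^0$, zero on $J$ and negative outside $J$, such that $(0,b^0)$ is an interior parameter. Choose $\delta>0$ so that $X$ contains all $(q,b)$ with

$$
\|q\|\le3\delta\max_i\|a_i\|,\qquad\|b-b^0\|_\infty\le3\delta .
$$

Define $\bar z>0$ by $\bar z_i=\delta$ for $i\in J$ and $\bar z_i=-b_i^0$ otherwise.

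Let $G$ be a separable approximation with $\operatorname{err}(G)\le\varepsilon$. Let $(y^*,z^*,\lambda^*)$ solve (2), (5) at the parameter $(0,-\bar z)$. The exact solution there is $0$, so $\|y^*\|\le\varepsilon$ and $z^*=\bar z+O(\varepsilon)$.

*Step 1: inactive constraints contribute $O(\varepsilon)$.* Let $W$ be the set of triples $(y,z,\lambda)$ which satisfy (5) and
$$\|y\|\le\sqrt\varepsilon,\qquad\|z-\bar z\|_\infty\le\sqrt\varepsilon.$$
In the variables $y$ and $z_i-\lambda_i$, this set is the product of a ball and $l$ intervals. It is therefore connected. We claim that

$$
R(y,\lambda):=\sum_{i=1}^l\lambda_i\nabla g^0_i(y)=O(\varepsilon)\qquad\text{on }W.
\tag{9}
$$

Suppose that $\|R\|\le\sqrt\varepsilon$ at a point of $W$. This point solves (2), (5) for
$$x=\big(F^0(y)-R,\ g^0(y)-z\big),$$
which is within $O(\sqrt\varepsilon)$ of $(0,-\bar z)$ and so lies in $X$. Hence $y=G(x)$ and $\|y(x)-y\|\le\varepsilon$. All constraints are then inactive at $y(x)$, so that $R=F^0(y)-F^0(y(x))=O(\varepsilon)$.

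The continuous function $\|R\|$ thus omits an interval $(K\varepsilon,\sqrt\varepsilon\,]$ on $W$. Since $R(y^*,\lambda^*)=F^0(y^*)=O(\varepsilon)$, connectedness gives (9).

*Step 2: the shape of the smoothing functions.* For $i\in J$ put $\nu_i=\lambda_i-\lambda_i^*$ and $Q_i(t)=P_i(t-\lambda_i^*)$. Then (5) reads $z_i=Q_i(z_i-\nu_i)$. We claim that

$$
|Q_i(t)-t_+|\le K\varepsilon\qquad\text{for }|t|\le\tfrac32\delta .
\tag{10}
$$

Suppose that the point $(z_i,\nu_i)=(Q_i(t),Q_i(t)-t)$ lies in the square $[-2\delta,2\delta]^2$. In $(y^*,z^*,\lambda^*)$, replace the $i$-th pair by $(z_i,\lambda_i^*+\nu_i)$. The result solves (2), (5) for the parameter $x\in X$ given by

$$
q=-\nu_i\nabla g_i^0(y^*),\qquad b_i=g^0_i(y^*)-z_i,\qquad b_j=-\bar z_j\quad(j\ne i).
$$

Hence $\|y(x)-y^*\|\le\varepsilon$, and only the $i$-th constraint can be active at $y(x)$. Its exact slack is $z_i+O(\varepsilon)$. By (2) and $a_i\neq0$, its exact multiplier is $\nu_i+O(\varepsilon)$. Complementarity gives
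$$Q_i(t)-t_+=\min(z_i,\nu_i)=O(\varepsilon).$$

If $|t|\le\frac32\delta$, this estimate places the point in the interior of the square. The set of such $t$ for which the point lies in the square is therefore both closed and relatively open. It contains $z_i^*$, and (10) follows.

*Step 3: one scale of the multipliers.* Let $\pi_i=|\gamma_i|$ for $i=1,2$, and $\pi_i=2|\gamma_i|$ for the other $i\in J$. Let $\rho_0=\delta/(4\sum_J|\gamma_i|)$. For $\rho\in[\sqrt\varepsilon,\rho_0]$ define

$$
\zeta_i=Q_i(-4\rho|\gamma_i|),\qquad
\beta_0=-\sum_{i\in J}\gamma_i\zeta_i,\qquad
\omega(\rho)=\sum_{i\in J}|\gamma_i|\Big(Q_i\big(-\tfrac14\rho|\gamma_i|\big)-\zeta_i\Big).
$$

By (10), there is a constant $K_1>0$ such that $|\beta_0|\le K_1\varepsilon$ and $0\le\omega(\rho)\le K_1\varepsilon$. We shall show that

$$
\operatorname{curv}(G)\ge\frac c{\omega(\rho)+\varepsilon^2},
\tag{11}
$$

with $c$ independent of $\rho$.

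Let $e_1$ be the first coordinate vector, and consider the segment of parameters

$$
x(\beta)=\Big(-\rho\sum_{i\in J}\pi_ia_i,\ \ b^0+\beta e_1\Big),\qquad|\beta|\le10K_1\varepsilon .
$$

The exact solution at $x(0)$ is $0$. Let $(y,z,\lambda)$ solve (2), (5) at $x(\beta)$. Since $y(\cdot)$ is Lipschitz, $y=O(\varepsilon)$. Hence $z_i=O(\varepsilon)$ for $i\in J$, and $z_i=\bar z_i+O(\varepsilon)$ for $i\notin J$.

For $i\in J$ put $t_i=z_i-\nu_i$. Since $Q_i(t_i)=O(\varepsilon)$, monotonicity and (10) give $t_i\le K\varepsilon$, and therefore $\nu_i\ge-K\varepsilon$.

Replacing the pairs with indices in $J$ by $(z_i^*,\lambda_i^*)$ produces a point of $W$. By (2) and (9),

$$
\sum_{i\in J}\nu_i\nabla g_i^0(y)=\rho\sum_{i\in J}\pi_ia_i+O(\varepsilon).
$$

Multiplying by the vector $d$ of (3) and using $\nu_i\ge-K\varepsilon$, we find $\nu=O(\rho)$. Thus $\sum_J(\nu_i-\rho\pi_i)a_i=O(\varepsilon)$. As $\gamma$ spans the relations among the $a_i$, there is a $\tau$ such that

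$$
-t_i=\nu_i+O(\varepsilon)=\rho(\pi_i+\tau\gamma_i)+O(\varepsilon),\qquad i\in J.
$$

The lower bounds on $\nu_1$ and $\nu_2$ imply $|\tau|\le1+O(\sqrt\varepsilon)\le\frac32$. Consequently:

- $t_i\ge-4\rho|\gamma_i|$ for every $i\in J$;
- $t_i\le-\frac14\rho|\gamma_i|$ for every $i\in J\setminus\{1,2\}$, and for at least one of $i=1,2$.

By monotonicity of the $Q_i$, the numbers $w_i=|\gamma_i|(z_i-\zeta_i)$ are nonnegative and satisfy

$$
\min(w_1,w_2)+\sum_{i\in J\setminus\{1,2\}}w_i\le\omega(\rho).
\tag{12}
$$

On the other hand, $\sum_J\gamma_ig_i^0(y)=O(\|y\|^2)=O(\varepsilon^2)$, so that

$$
\sum_{i\in J}\operatorname{sign}(\gamma_i)\,w_i=\beta_0-\beta+O(\varepsilon^2).
\tag{13}
$$

Since $w_1=(w_1-w_2)_++\min(w_1,w_2)$, relations (12) and (13) give
$$|w_1-(\beta_0-\beta)_+|\le\omega(\rho)+O(\varepsilon^2).$$
Moreover, $w_1=a_1^TG(x(\beta))-\beta-\zeta_1+O(\varepsilon^2)$. Hence, for some constant $K_2>0$,

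$$
\big|a_1^TG(x(\beta))-\beta-\zeta_1-(\beta_0-\beta)_+\big|\le\eta:=\omega(\rho)+K_2\varepsilon^2 .
$$

Take the second difference at $\beta_0$ with step $h=8\eta$. This is allowed because $h\le9K_1\varepsilon$ for small $\varepsilon$. By (4),
$$h\le4\eta+\|a_1\|\operatorname{curv}(G)h^2.$$
Thus $\operatorname{curv}(G)\ge1/(16\|a_1\|\eta)$, which proves (11).

*Step 4: choice of the scale.* At least $c\log(1/\varepsilon)$ of the numbers $\rho_j=16^{-j}\rho_0$, $j\ge0$, lie in $[\sqrt\varepsilon,\rho_0]$. The sum of the corresponding $\omega(\rho_j)$ telescopes, and by (10)

$$
\sum_j\omega(\rho_j)\le\sum_{i\in J}|\gamma_i|\big(Q_i(0)-Q_i(-\delta)\big)\le K\varepsilon .
$$

Some $j$ therefore has $\omega(\rho_j)\le K\varepsilon/\log(1/\varepsilon)$. With (11), this proves the bound for $L_{\rm sep}$.

Finally, let $G=y_\mu$. Then $Q_i>0$, $\ 0<\lambda_i^*\le2\mu^2/\delta$, and

$$
Q_i(t)\big(\lambda_i^*+Q_i(t)-t\big)=\mu^2 .
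$$

For $t=0$, (10) gives $\mu^2\le K\varepsilon(2\mu^2/\delta+K\varepsilon)$, so $\mu=O(\varepsilon)$. For $t<0$ we have $Q_i(t)\le\mu^2/|t|$. Hence $\omega(\rho_0)=O(\varepsilon^2)$, and (11) proves the bound for $L_{\rm hyp}$. $\square$

## 6. Classification and examples

We can now prove the result announced in the introduction.

**Theorem 5.** *Let B1–B4 hold for a canonically perturbed problem, let $\bar x$ be totally degenerate, and let $X$ be a sufficiently small closed ball around $\bar x$. Then, as $\varepsilon\to0$:*

*(a) if LICQ holds at $\bar x$, then $L_{\rm any}$, $L_{\rm sep}$ and $L_{\rm hyp}$ are all $\Theta(\varepsilon^{-1})$;*

*(b) if CRCQ holds at $\bar x$ and LICQ fails, then*

$$
L_{\rm any}=\Theta(\varepsilon^{-1}),\qquad L_{\rm sep}=\Theta\big(\varepsilon^{-1}\log(1/\varepsilon)\big),\qquad L_{\rm hyp}=\Theta(\varepsilon^{-2});
$$

*(c) if CRCQ fails at $\bar x$, then $L_{\rm any}$, $L_{\rm sep}$ and $L_{\rm hyp}$ are all $\Theta(\varepsilon^{-3})$.*

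*Proof.* Since $y(\cdot)$ is continuous, each of the two qualifications extends from $\bar x$ to a small ball. Part (a) follows from Theorem 1 and Proposition 1. In (b), the upper bounds are given by Corollary 1, Theorem 2 and Theorem 1, and the lower bounds by Proposition 1 and Theorem 4.

If CRCQ fails, some family of active gradients has, at points arbitrarily close to $(\bar\xi,\bar y)$, a larger rank than at $(\bar\xi,\bar y)$. Some subfamily $J$ is then dependent at $(\bar\xi,\bar y)$ and independent at points arbitrarily close to it. Since $\bar\lambda=0$ is a multiplier, $J$ is critical, and Theorem 3 gives (c). $\square$

The lower bounds remain valid on every larger admissible set $X$. The three examples below illustrate the three cases.

**Example 1.** Let $m=l$, $F=y-q$ and $g=y-b$. The origin falls under (a). If we fix $b=0$ and let $q$ range over $[-1,1]^l$, we can also compare the constants. A direct computation gives $\operatorname{err}(y_\mu)=\mu\sqrt l$ and $\operatorname{curv}(y_\mu)=1/(4\mu)$, so $L_{\rm hyp}(\varepsilon)=\sqrt l/(4\varepsilon)$.

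Let $\operatorname{err}(G)\le\varepsilon$ and $h=8\varepsilon/\sqrt l\le1$. Let the $q_i$ independently take the values $-h,0,h$ with probabilities $\frac14,\frac12,\frac14$. Applying (4) in the $i$-th coordinate gives
$$\mathbb E\,|G_i(q)-(q_i)_+|\ge\tfrac14\big(h-\operatorname{curv}(G)h^2\big).$$
Summing over $i$, we get $\varepsilon\sqrt l\ge\frac l4\big(h-\operatorname{curv}(G)h^2\big)$, that is, $\operatorname{curv}(G)\ge\sqrt l/(16\varepsilon)$. On this problem the hyperbola is within a factor $4$ of the best approximation, in every dimension.

**Example 2.** Let $m=1$, $F=y-q$ and $g_i=y-b_i$ for $i=1,2$, so that $y(x)=\max(q,b_1,b_2)$. The origin falls under (b). Along the line $b_1=-b_2=\beta$, a smoothing $\lambda_i=\psi(z_i)$ has

$$
\frac{d^2y}{d\beta^2}\Big|_{\beta=0}=\frac{2\psi''(y)}{1-2\psi'(y)} .
$$

For a fixed $q<0$, this is asymptotic to $|q|\mu^{-2}$ for the hyperbola, whose error at the origin is $\sqrt2\,\mu$. For the exponential smoothing it is always less than $\mu^{-1}$.

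**Example 3.** Let $m=2$, $F=y-q$, $g_1=y_2-b_1$ and $g_2=y_2-y_1^2-b_2$. The two gradients are dependent exactly when $y_1=0$, so the origin falls under (c). One linear and one quadratic constraint thus suffice to force the order $\varepsilon^{-3}$.

## 7. Conclusions

For canonically perturbed problems satisfying B1–B4, we have determined the trade-off between accuracy and curvature near every totally degenerate parameter, and near every parameter at which the solution map is not locally Lipschitz. At a totally degenerate parameter, the linear independence assumption of [6] is necessary and sufficient for a separable approximation to reach the order $\varepsilon^{-1}$. The hyperbola has the optimal order there unless CRCQ holds without LICQ. In that case the exponential smoothing has the best order among all separable approximations.

The lower bounds concern curvature, and are not lower bounds on the number of iterations of an algorithm. They also use the perturbation of the constraints. Some assumption of this kind is needed, because Theorem 1(c) gives the order $\varepsilon^{-1}$ whenever $g$ does not depend on $x$. The classification of $L_{\rm sep}$ at Lipschitz points with nonzero multipliers is left open.
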